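# The Price of Positive Semidefiniteness in Latent Correlation Estimation: A Staircase of Minimax Rates near the Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation estimates from binary, incomplete or noisy data are often indefinite and must be repaired before use. We determine the cost of the best repair when a Gaussian vector is observed through a known symmetric coordinatewise channel, the dimension $d$ is proportional to the sample size $n$, and the correlation matrix is within spectral distance $\theta$ of the identity. For polynomially small $\theta\ge n^{-1/2}$, and outside boundary cases, positive semidefinite estimators recover quadratic forms at the minimax rate $n^{-1/2}+\theta^{K+1}$. The integer $K$ solves a moment problem for the Marchenko–Pastur law and takes infinitely many values as the channel varies. One eigendecomposition attains this rate. Under the planted clique conjecture, the same staircase governs polynomial time estimation in the $s$-sparse spectral norm when $\theta\sqrt n\le s\le n\theta^2/\log d$. For small fixed $\theta$ there is a sharp threshold, at $d/n\approx0.158$ for sign data. Below it, positive semidefiniteness is free. Above it, under the same conjecture and for $s\le\sqrt n$, elementwise projection is optimal among polynomial time repairs up to subpolynomial factors.

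## 1 Introduction

Gaussian copula models describe dependence through the correlation matrix $\Sigma$ of a latent Gaussian vector. A standard estimator transforms a rank correlation matrix entry by entry (Liu et al., 2012). The result may be indefinite, which makes neighborhood pursuit and related quadratic programs nonconvex. Zhao, Roeder and Liu (2014) project it onto the positive semidefinite cone in a smoothed elementwise norm and show that the entrywise rate survives. They leave open the theory of repairs that modify eigenvalues. Elementwise projection has since been used for binary data (Fan et al., 2017) and for noisy or missing data (Datta and Zou, 2017).

A quadratic program depends on its matrix through quadratic forms. On $s$-sparse unit vectors, the entrywise guarantee gives an error of $s\sqrt{\log d/n}$, whereas unrepaired estimators attain $\sqrt{s\log d/n}$ (Loh and Wainwright, 2012; Barber and Kolar, 2018). For continuous margins, the normal scores matrix is positive semidefinite and attains the faster rate (Zhao, 2026). When observation loses information, however, sample correlations are attenuated, and undoing the attenuation can take them out of the cone. Projection in the sparse spectral norm would preserve the faster rate, but that norm is conjecturally hard to approximate (Tang et al., 2026). These results do not identify the best repair.

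In this paper, we identify it when $d/n\to\gamma$, $\|\Sigma-\mathbf I\|_2\le\theta$, and the channel is known and satisfies the two assumptions in §2.1. Let $\eta$ be the fraction of the latent variance explained by an observation. The pair $(\gamma,\eta)$ determines an integer $K$, the number of orders of bias that a positive semidefinite estimator can remove.

- For $\theta=n^{-\alpha}$ with $0<\alpha\le1/2$, and outside boundary cases, the minimax rate for a fixed quadratic form is $n^{-1/2}+\theta^{K+1}$. The lower bound holds for all positive semidefinite estimators and needs no conjecture.
- In the sparse spectral norm the obstruction is computational. Exponential time avoids it. Under the planted clique conjecture, polynomial time incurs an error of at least $\theta^K\min\{\theta,s/\sqrt n\}$, up to subpolynomial factors.
- For $\eta<1$ and small fixed $\theta$, both obstructions appear at $\gamma=(1-\sqrt{1-\eta})^2$, where the unrepaired estimator becomes indefinite at $\Sigma=\mathbf I$.

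The theory allows any eigenvalue floor below one. It therefore also gives the cost of requiring a well-conditioned estimate from fully observed Gaussian data.

Several ingredients come from earlier work. The estimator uses resolvent corrections of the kind developed by Mestre (2008) and Ledoit and Péché (2011). The lower bounds use the link between paths and orthogonal polynomials (Bai and Yin, 1993; Feldheim and Sodin, 2010), and a Hermite expansion related to pseudo-calibration (Barak et al., 2019). Planted clique reductions for sparse covariance problems originate with Berthet and Rigollet (2013). Ours uses rejection kernels, cloning and random rotations (Ma and Wu, 2015; Brennan et al., 2018; Brennan and Bresler, 2019). The idea of amplifying hardness to compare efficient algorithms with low-degree polynomials is from Nagda and Raghavendra (2025). Our additional step is a chain of overlapping spikes, which turns accuracy of an arbitrary estimator into a finite moment problem.

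We describe the model in §2, the estimator in §3, and the main results in §4. Examples and limitations follow in §5 and §6. All proofs are in the appendices.

## 2 Background

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\langle\mathbf A,\mathbf B\rangle={\rm tr}(\mathbf A^T\mathbf B)$. The sparse spectral norm $\|\mathbf A\|_{(s)}$ is the largest spectral norm of an $s\times s$ principal submatrix. Throughout, $d=\lfloor\gamma n\rfloor$ for a fixed $\gamma>0$, and $\gamma_n=d/n$. Constants may depend on $\gamma$, the channel, and the fixed quantities $\kappa,K$ below.

### 2.1 Latent Gaussian Models

Let $\mathbf Z\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma)$ rows, where $\Sigma$ belongs to
$$\mathcal U(\theta)=\{\Sigma:\ {\rm diag}(\Sigma)=\mathbf 1,\ \|\Sigma-\mathbf I\|_2\le\theta\}.$$
We observe $X_{rj}=Q(Z_{rj},\xi_{rj})$. The variables $\xi_{rj}$ are i.i.d. and independent of $\mathbf Z$. Their law and the map $Q$ are known. Define
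$$\eta={\rm Var}\,\mathbb E(Z_{11}\mid X_{11})>0,\qquad Y_{rj}=\eta^{-1/2}\,\mathbb E(Z_{rj}\mid X_{rj})=y(Z_{rj},\xi_{rj}).$$
Two assumptions are in force throughout.

**Assumption 1.** For almost every $z$, $y(-z,\xi)$ has the law of $-y(z,\xi)$.

**Assumption 2.** $|y(z,\xi)-y(z',\xi)|\le C(1+|z-z'|)$.

They cover signs ($\eta=2/\pi$), symmetric ordinal scales with finitely many levels, entries observed independently with probability $\eta$, additive Gaussian noise, and full observation ($\eta=1$).

Fix $\kappa<1$. A possibly randomized estimator $\mathbf A$ is *feasible* if $\mathbf A\succeq\kappa\mathbf I$ always. Positive semidefiniteness is the case $\kappa=0$. We study the risks
$$\mathcal R(\mathbf A)=\sup_{\Sigma\in\mathcal U(\theta)}\ \sup_{\|v\|_2=1}\big[\mathbb E\{v^T(\mathbf A-\Sigma)v\}^2\big]^{1/2},\qquad
\mathcal R_s(\mathbf A)=\sup_{\Sigma\in\mathcal U(\theta)}\big[\mathbb E\|\mathbf A-\Sigma\|_{(s)}^2\big]^{1/2}.$$

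### 2.2 The Unrepaired Estimator

Let $\widehat{\mathbf C}=\mathbf Y^T\mathbf Y/n$ and $\Gamma=\mathbb E\widehat{\mathbf C}$. Mehler's formula gives $\Gamma_{jk}=\Psi(\Sigma_{jk})$ for $j\ne k$, where
$$\Psi(t)=\sum_{l\text{ odd}}\psi_lt^l,\qquad\psi_l\ge0,\quad\psi_1=\eta,\quad\sum_l\psi_l\le1.$$
Set $\nu(c)=\bar c-\eta\Psi^{-1}(\bar c)$, where $\bar c$ is $c$ clipped to $[-\Psi(1/2),\Psi(1/2)]$. Let $\widehat{\mathbf N}$ have zero diagonal and off-diagonal entries $\nu(\widehat C_{jk})$. The unrepaired estimator is
$$\widehat{\mathbf S}=\mathbf I+(\widehat{\mathbf C}-\mathbf I-\widehat{\mathbf N})/\eta.$$
For signs, apart from clipping, its entries are $\sin(\pi\widehat C_{jk}/2)$.

At $\Sigma=\mathbf I$, the spectral distribution of $\widehat{\mathbf C}$ tends to the Marchenko–Pastur law $\mu$. Its support $\mathcal I$ is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, together with zero if $\gamma>1$. The term $\widehat{\mathbf N}$ is then negligible, so an eigenvalue $x$ becomes $1+(x-1)/\eta$. This falls below $\kappa$ when $x$ falls below
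$$x_*=1-\eta(1-\kappa).$$

## 3 Methodology

### 3.1 A Moment Problem

The monic orthogonal polynomials of $\mu$ satisfy
$$q_0=1,\quad q_1=x-1,\quad q_{k+1}=(x-1-\gamma)q_k-\gamma q_{k-1},\qquad\int q_k^2\,d\mu=\gamma^k.\tag{3.1}$$
Define, by minimizing over polynomials,
$$m_k=\min\Big\{\int xp\,d\mu:\ \deg p\le k,\ p\ge0\text{ on }\mathcal I,\ \int p\,d\mu=1\Big\}.$$

**Lemma 3.1.** *The sequence $m_k$ is nonincreasing, exceeds $\min\mathcal I$, and converges to $\min\mathcal I$. Moreover,*
$$m_0=1,\qquad m_1=\frac{2}{2+\sqrt\gamma},\qquad m_2=1+\frac{\gamma-\sqrt{\gamma^2+4\gamma}}2.$$

Thus, outside the boundary cases $x_*\in\{\min\mathcal I,m_1,m_2,\dots\}$, either $x_*<\min\mathcal I$ or a unique $K\ge0$ satisfies
$$m_{K+1}<x_*<m_K.\tag{3.2}$$

### 3.2 Spectral Repair of Order $K$

For small $\omega>0$, put
$$u(\omega)=\frac{\omega}{1-\gamma\omega/(1+\omega)},\qquad c_k(\omega)=\frac{(-\omega)^k}{(1+\omega)^{k+1}}.$$
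Let $e_0=1$, $e_1=1/\eta$, and $e_k=0$ for $k\ge2$.

**Lemma 3.2.** *If $m_K>x_*$, there are distinct small $\omega_1,\dots,\omega_L>0$, with $L\ge K+1$, and real $a_1,\dots,a_L$ such that, writing $u_l=u(\omega_l)$,*
$$\min_{x\in\mathcal I}\sum_l\frac{a_l}{1+u_lx}>\kappa,\qquad\sum_la_lc_k(\omega_l)=e_k\quad(0\le k\le K).\tag{3.3}$$

Appendix D proves both lemmas. The numbers in (3.3) do not depend on $n$, $\theta$ or $s$.

**Algorithm 1.** Fix a sufficiently small constant $\varepsilon>0$.

1. Compute $\mathbf R_l=(\mathbf I+u_l\widehat{\mathbf C})^{-1}$ for $l\le L$.
2. Compute $\widehat\omega_l=u_l(1-\gamma_n+n^{-1}{\rm tr}\,\mathbf R_l)$ and clip it to $[\omega_l-\varepsilon,\omega_l+\varepsilon]$.
3. Keep $\widehat a_l=a_l$ for $l>K+1$. Solve $\sum_l\widehat a_lc_k(\widehat\omega_l)=e_k$, $0\le k\le K$, for the remaining coefficients.
4. Form $\mathbf A^\circ=\sum_l\widehat a_l\mathbf R_l-\widehat{\mathbf N}/\eta$. Return $\widetilde{\mathbf S}=\mathbf A^\circ$ if $\mathbf A^\circ\succeq\kappa\mathbf I$, and $\widetilde{\mathbf S}=\mathbf I$ otherwise.

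Step 3 is a nonsingular Vandermonde system with rescaled columns. One eigendecomposition gives all the $\mathbf R_l$.

## 4 Statistical Theory

We begin with the upper bounds.

**Theorem 4.1.** *There are $\theta_0,C>0$ such that the following hold for $\theta\le\theta_0$, $2\le s\le n/\log d$, and large $n$.*

*(a) We have $\mathcal R(\widehat{\mathbf S})\le Cn^{-1/2}$ and $\mathcal R_s(\widehat{\mathbf S})\le C\sqrt{s\log d/n}$. If $x_*<\min\mathcal I$, replacing $\widehat{\mathbf S}$ by $\mathbf I$ whenever it is infeasible preserves both bounds.*

*(b) If $m_K>x_*$, Algorithm 1 satisfies*
$$\mathcal R(\widetilde{\mathbf S})\le C\big(n^{-1/2}+\theta^{K+1}\big),\qquad\mathcal R_s(\widetilde{\mathbf S})\le C\big(\sqrt{s\log d/n}+\theta^{K+1}\big).$$

*(c) Projecting $\widehat{\mathbf S}$ onto the feasible set gives $\mathcal R_s\le C\sqrt{s\log d/n}$ if the projection uses $\|\cdot\|_{(s)}$, and $\mathcal R_s\le Cs\sqrt{\log d/n}$ if it uses the elementwise maximum norm.*

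The proof is in Appendix A. Part (c) uses the projection argument of Zhao et al. (2014). The next theorem, proved in Appendix B, shows that the exponent in (b) cannot be improved.

**Theorem 4.2.** *Suppose that $m_{K+1}<x_*$. There are $\theta_0,c>0$ such that, for large $n$ and $n^{-1/2}\le\theta\le\theta_0$, every feasible estimator satisfies*
$$\mathcal R(\mathbf A)\ge c\big\{n^{-1/2}+(\theta/\ell^2)^{K+1}\big\},\qquad\ell=1+\frac{\log n}{\log(1/\theta)}.$$

For computational statements, algorithms use real arithmetic and can sample Gaussian variables and simulate the channel. The sequences $d,s,\theta$ are assumed computable in polynomial time.

**Planted clique conjecture.** *For every $\delta\in(0,1/2)$, no randomized polynomial time test distinguishes $G(N,1/2)$ from the same graph with a random planted clique of size $\lceil N^{1/2-\delta}\rceil$, with total error tending to zero along an infinite sequence of $N$.*

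**Theorem 4.3.** *Assume this conjecture and $m_{K+1}<x_*$. Let $\theta\le1/2$ and $2\le s\le n\theta^2$. For every $\delta>0$, every feasible polynomial time estimator satisfies, for large $n$,*
$$\mathcal R_s(\mathbf A)\ge c\sqrt{s/n}+n^{-\delta}\theta^K\min\{\theta,s/\sqrt n\}.$$

The proof is in Appendix C. The theorems and Lemma 3.1 give two corollaries.

**Corollary 4.4 (Staircase).** *Assume (3.2), and let $\theta=n^{-\alpha}$ with $0<\alpha\le1/2$. Then, with constants depending also on $\alpha$,*
$$\inf_{\mathbf A\text{ feasible}}\mathcal R(\mathbf A)\asymp n^{-1/2}+\theta^{K+1}.$$
*If $\max\{2,\theta\sqrt n\}\le s\le n\theta^2/\log d$ and the conjecture holds, the best feasible polynomial time rate for $\mathcal R_s$ is $\sqrt{s/n}+\theta^{K+1}$, up to a factor $n^\delta$ for every $\delta>0$. Algorithm 1 attains both rates.*

**Corollary 4.5 (Sharp threshold).** *Let $\kappa=0$, $\eta<1$, and $\gamma_\infty=(1-\sqrt{1-\eta})^2$. Fix a sufficiently small $\theta>0$, depending on $\gamma$ and the channel, and let $2\le s\le\sqrt n$.*

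*(a) If $\gamma<\gamma_\infty$, a polynomial time positive semidefinite estimator attains both bounds in Theorem 4.1(a).*

*(b) If $\gamma>\gamma_\infty$, every positive semidefinite estimator has $\mathcal R\ge(\log n)^{-C}$ for large $n$. Under the conjecture, every polynomial time one has $\mathcal R_s\ge n^{-\delta}s/\sqrt n$ for every $\delta>0$ and large $n$.*

The last bound matches elementwise projection up to subpolynomial factors.

## 5 Examples

For $\kappa=0$ and $\eta<1$, Lemma 3.1 gives the following rates for $\theta=n^{-\alpha}$, outside boundary cases.

| Range of $\gamma$ | For sign data | Minimax rate of $\mathcal R$ |
|---|---|---|
| $\gamma>4\eta^2/(1-\eta)^2$ | above 12.28 | $\theta$ |
| $\eta^2/(1-\eta)<\gamma<4\eta^2/(1-\eta)^2$ | 1.115 to 12.28 | $n^{-1/2}+\theta^2$ |
| $\gamma_\infty<\gamma<\eta^2/(1-\eta)$ | 0.158 to 1.115 | $n^{-1/2}+\theta^{K+1}$, $K\ge2$ |
| $\gamma<\gamma_\infty$ | below 0.158 | $n^{-1/2}$ |

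In the first row, no positive semidefinite estimator improves on the rate of the constant estimator $\mathbf I$. For fixed $\gamma$, the exponent changes at the infinitely many values $\eta=1-m_k$.

For fully observed data, $x_*=\kappa$. When $d=n$, the floor $\kappa=0.7$ gives the rate $\theta$, while the floor $\kappa=0.5$ gives $n^{-1/2}+\theta^2$.

## 6 Discussion and Conclusion

Zhao et al. (2014) also consider truncating negative eigenvalues and adding a multiple of the identity. In our model, take $\Sigma=\mathbf I$, $\eta<1$ and $\gamma>\gamma_\infty$, and put $h(x)=1+(x-1)/\eta$. The normalized traces of these two repairs tend to $\int\max\{h,0\}\,d\mu$ and $1-h(\min\mathcal I)$. Both exceed one, so both repairs have risk bounded away from zero. The moment conditions (3.3) supply the missing bias correction.

The results have four limitations. The upper bounds require a known symmetric channel and a small neighborhood of the identity. Boundary values of $x_*$ are unresolved. The bounds need not match for $\mathcal R$ at fixed $\theta$, where the gap is logarithmic, or for $\mathcal R_s$ when $\theta$ is polynomially small and $s<\theta\sqrt n$. Finally, the lower bounds concern matrix estimation, and do not exclude graph estimators that bypass a repaired matrix.

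Within the range of Corollary 4.4, one moment problem decides the question. A positive solution yields the estimator, and a separating polynomial yields the lower bound.

## A Proof of Theorem 4.1

We use two lemmas, proved in Appendices E.1 and E.2. In both, $\Sigma\in\mathcal U(\theta)$ and $\theta\le1/2$.

**Lemma A.1.** *Let $\boldsymbol y$ be a row of $\mathbf Y$.*

*(i) $\mathbb E\exp(a^T\boldsymbol y)\le\exp(\|a\|_2^2/\eta)$ for all $a$.*

*(ii) ${\rm Var}(\boldsymbol y^T\mathbf M\boldsymbol y)\le C\|\mathbf M\|_{\rm F}^2$ for symmetric $\mathbf M$.*

*(iii) For every $\epsilon>0$ there are $\theta_0,c>0$ such that, for $\theta\le\theta_0$ and large $n$, all eigenvalues of $\widehat{\mathbf C}$ are within $\epsilon$ of $\mathcal I$ with probability at least $1-e^{-cn}$.*

**Lemma A.2.** *Fix a small $\omega>0$. Let $u=u(\omega)$, $\mathbf R=(\mathbf I+u\widehat{\mathbf C})^{-1}$, $\widehat\omega=u(1-\gamma_n+n^{-1}{\rm tr}\,\mathbf R)$ and $\bar\omega=\mathbb E\widehat\omega$. For unit $v$ and $t>0$,*
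$$\mathbb P\big(|v^T(\mathbf R-\mathbb E\mathbf R)v|>t\big)\le2e^{-cnt^2},\qquad\|\mathbb E\mathbf R-(\mathbf I+\bar\omega\Gamma)^{-1}\|_2\le Cn^{-1/2}.$$
*Also, ${\rm Var}(\widehat\omega)\le C/n$ and $|\bar\omega-\omega|\le C(\theta+n^{-1/2})$.*

*Proof of the theorem.* Put $\mathbf H=\Sigma-\mathbf I$ and $\mathbf N=\Gamma-\mathbf I-\eta\mathbf H$. The $l$th entrywise power of $\mathbf H$ has spectral norm at most $\theta^l$. Hence $\|\Gamma-\mathbf I\|_2\le\theta$ and $\|\mathbf N\|_2\le\theta^3$. Moreover, $N_{jk}=\nu(\Gamma_{jk})$ off the diagonal.

Let $\delta_{jk}=|\widehat C_{jk}-\Gamma_{jk}|$ and $\delta_*=\max\delta_{jk}$. By Lemma A.1(i) and Bernstein's inequality, their $L^6$ norms are $O(n^{-1/2})$ and $O(\sqrt{\log d/n})$. Also $\delta_*\le C\sqrt{\log d/n}$ with probability $1-O(n^{-2})$. Since $|\nu'(c)|\le Cc^2$,
$$|\widehat N_{jk}-N_{jk}|\le C(\Gamma_{jk}^2\delta_{jk}+\delta_{jk}^3)\qquad(j\ne k).$$
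We have $\sum_{k\ne j}\Gamma_{jk}^2\le\theta^2$. The matrix of $L^2$ norms of these errors therefore has row sums $O(n^{-1/2})$. Bounding spectral norms by row sums gives, for unit $v$,
$$\|v^T(\widehat{\mathbf N}-\mathbf N)v\|_{L^2}\le Cn^{-1/2},\qquad\|\widehat{\mathbf N}-\mathbf N\|_{(s)}\le C(\delta_*+s\delta_*^3).\tag{A.1}$$
The second bound also holds for $s=d$. Thus $\|\widehat{\mathbf N}\|_2\le\theta^3+o(1)$ with probability $1-O(n^{-2})$.

For (a), write $\eta(\widehat{\mathbf S}-\Sigma)=(\widehat{\mathbf C}-\Gamma)-(\widehat{\mathbf N}-\mathbf N)$. Apply (A.1) and Bernstein's inequality. For $\mathcal R_s$, take a union bound over a $1/4$-net of at most $(9d)^s$ sparse unit vectors. If $x_*<\min\mathcal I$ and $\theta_0$ is small, Lemma A.1(iii) shows that $\widehat{\mathbf S}$ is feasible with probability $1-O(n^{-2})$. On the remaining event, $\mathbf I$ has error at most $\theta$.

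For (b), take $\theta_0$ small enough that each $\bar\omega_l$ lies in its clipping interval. Let $\bar a_l$ be the output of Step 3 at $(\bar\omega_l)$. That step is Lipschitz, so $\|\widehat a_l-\bar a_l\|_{L^2}\le Cn^{-1/2}$. The Taylor coefficients of $g\mapsto(1+\omega g)^{-1}$ at $g=1$ are $c_k(\omega)$. Consequently,
$$\Big\|\sum_l\bar a_l(\mathbf I+\bar\omega_l\Gamma)^{-1}-\mathbf I-(\Gamma-\mathbf I)/\eta\Big\|_2\le C\theta^{K+1}.$$
Since $\mathbf I+(\Gamma-\mathbf I)/\eta=\Sigma+\mathbf N/\eta$, Lemma A.2 yields
$$\mathbf A^\circ-\Sigma=\sum_l(\widehat a_l-\bar a_l)\mathbf R_l+\sum_l\bar a_l(\mathbf R_l-\mathbb E\mathbf R_l)-(\widehat{\mathbf N}-\mathbf N)/\eta+\mathbf B,$$
with $\|\mathbf B\|_2\le C(n^{-1/2}+\theta^{K+1})$. Lemma A.2, (A.1) and the same net give both bounds for $\mathbf A^\circ$.

The strict inequality in (3.3) persists on a neighborhood of $\mathcal I$ and under small changes of the coefficients. For small $\varepsilon$ and $\theta_0$, Lemma A.1(iii) therefore makes $\mathbf A^\circ$ feasible with probability $1-O(n^{-2})$. This proves (b).

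For (c), take $\theta_0<1-\kappa$, so that $\Sigma$ is feasible. Projection at most doubles the error in the norm used. The elementwise error of $\widehat{\mathbf S}$ is at most $C\delta_*$, and $\|\cdot\|_{(s)}$ is at most $s$ times the elementwise norm. ∎

## B Proof of Theorem 4.2

Replace $\mathbf A$ by $\mathbf I$ whenever ${\rm tr}\,\mathbf A>2d$. This event has probability at most $\mathcal R(\mathbf A)^2$, so $\mathcal R$ at most doubles. On it $\|\mathbf A-\Sigma\|_{(s)}\ge1$, so $\mathcal R_s$ does not increase. We may thus assume, here and in Appendix C, that
$${\rm tr}\,\mathbf A\le2d,\qquad\text{and hence}\qquad\|\mathbf A\|_{\rm F}\le Cd.$$
Write $\mathbb E_0$ for expectation at $\Sigma=\mathbf I$, and put $r_0=\max_{i,j}\{\mathbb E_0(A_{ij}-I_{ij})^2\}^{1/2}$.

### B.1 Path Moments of a Feasible Estimator

For a monomial in the entries of $\mathbf Z$, its Wick product $:\!\cdot\!:$ replaces each power $Z_{rj}^m$ by the monic Hermite polynomial of degree $m$. Extend this linearly. For $k\ge1$, define a matrix with zero diagonal by
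$$(\mathbf W_k)_{ij}=\sum_{\substack{i_0,\dots,i_k\text{ distinct}\\i_0=i,\ i_k=j}}\ \sum_{r_1,\dots,r_k}:\!\prod_{a=1}^kZ_{r_ai_{a-1}}Z_{r_ai_a}\!:.$$
Let $q_k^{(n)}$ be the polynomials (3.1) with $\gamma_n$ in place of $\gamma$. Appendix E.3 proves the following lemma.

**Lemma B.1.** *For fixed $k$, $\mathbb E_0(\mathbf W_k\mid\mathbf X)=(\eta n)^k\{q_k^{(n)}(\widehat{\mathbf C})+\mathbf E_k\}$, where $\mathbb E_0\|\mathbf E_k\|_{\rm F}^2\le C$.*

Put $\Delta_k=d^{-k-1}\mathbb E_0\langle\mathbf A,\mathbf W_k\rangle-1\{k=1\}$. We claim that, for large $n$ and every feasible $\mathbf A$,
$$r_0+\max_{1\le k\le K+1}|\Delta_k|\ge c.\tag{B.1}$$

The $L^2$ norm of $\|\mathbf A\|_{\rm F}$ under $\mathbb E_0$ is at most $\sqrt d+dr_0$. Lemma B.1 and Cauchy–Schwarz give
$$d^{-1}\mathbb E_0\langle\mathbf A,q_k^{(n)}(\widehat{\mathbf C})\rangle=\gamma^ke_k+O(r_0+|\Delta_k|)+o(1).$$
This also holds for $k=0$, with $\Delta_0=0$. Taking traces in Lemma B.1 gives $d^{-1}\mathbb E_0{\rm tr}\,q_k^{(n)}(\widehat{\mathbf C})\to0$ for $k\ge1$.

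Since $m_{K+1}<x_*$, some $p=\sum_{k\le K+1}p_kq_k$ is strictly positive on $\mathcal I$ and satisfies $\int(x-x_*)p\,d\mu<0$. Set $p^{(n)}=\sum p_kq_k^{(n)}$. By (3.1), $p_0(1-\kappa)+p_1\gamma/\eta=\eta^{-1}\int(x-x_*)p\,d\mu$. Therefore
$$d^{-1}\mathbb E_0\langle\mathbf A-\kappa\mathbf I,p^{(n)}(\widehat{\mathbf C})\rangle=\eta^{-1}\int(x-x_*)p\,d\mu+O\big(r_0+\max_k|\Delta_k|\big)+o(1).$$
By Lemma A.1(iii), $p^{(n)}(\widehat{\mathbf C})\succeq0$ except with exponentially small probability. Its norm has polynomially bounded second moment. The left side is thus at least $-o(1)$, which proves (B.1).

### B.2 A Chain of Spikes

Fix $1\le k\le K+1$, an integer $K+2\le\sigma\le d$, and $0<\vartheta\le\theta/2$. Choose a uniform set $J$ of $\sigma$ columns. Independently give every column a uniform color $\chi_j\in\{0,\dots,k\}$ and a uniform sign $\epsilon_j$. Define
$$v_a(j)=\sigma^{-1/2}\epsilon_j1\{j\in J,\chi_j=a\},\qquad w_a=v_{a-1}+v_a.$$
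For $t\in[0,\vartheta]^k$, set
$$\mathbf B_t=\sum_{a=1}^kt_aw_aw_a^T,\qquad\mathbf H_t=\mathbf B_t-{\rm Diag}(\mathbf B_t),\qquad\Sigma_t=\mathbf I+\mathbf H_t.$$
Both $\mathbf B_t$ and its diagonal are positive semidefinite with trace at most $2\vartheta$. Hence $\Sigma_t\in\mathcal U(\theta)$.

Let $\mathbb E_t$ include the randomness of this prior. Put $\bar{\mathbf A}(\mathbf Z)=\mathbb E(\mathbf A\mid\mathbf Z)$, a function that does not depend on $\Sigma$. For $D\ge K+1$, let $\Pi$ be the projection onto polynomials of degree at most $2D$ in standard Gaussian $L^2$. Define
$$F(t)=\mathbb E_t\,v_0^T\mathbf Av_k,\qquad F_D(t)=\mathbb E_t\,v_0^T(\Pi\bar{\mathbf A})(\mathbf Z)v_k,\qquad F^*(t)=\mathbb E\,v_0^T\Sigma_tv_k.$$
For distinct $i_0,\dots,i_k$, let $\pi_k=\mathbb E\prod_{a=0}^kv_a(i_a)^2$. In falling factorial notation,
$$\pi_k=\frac{(\sigma)_{k+1}}{(d)_{k+1}\{(k+1)\sigma\}^{k+1}}\asymp d^{-k-1}.$$
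Only equal or adjacent colors are correlated. Thus $F^*=0$ for $k\ge2$, while $F^*(t)=\pi_1d(d-1)t_1$ for $k=1$.

The Hermite generating function shows that, for a polynomial $P$ and rows $Z_r$ with covariance $\mathbf I+\mathbf H$,
$$\mathbb EP(\mathbf Z)=\sum_{m\ge0}\frac1{m!}\mathbb E_0\Big[P(\mathbf Z):\!\Big(\tfrac12\sum_rZ_r^T\mathbf HZ_r\Big)^m\!:\Big].$$
So $F_D$ is a polynomial of degree at most $D$. Its coefficient of $t_1\cdots t_k$ is the prior average of
$$\mathbb E_0\Big[v_0^T\mathbf Av_k:\!\prod_{a=1}^k\sum_r\sum_{i<j}w_a(i)w_a(j)Z_{ri}Z_{rj}\!:\Big].$$
A term survives averaging over signs only if each color occurs an even number of times. Color $0$ occurs once in $v_0$, so the first factor must contribute colors $0$ and $1$ once each. Inductively, factor $a$ must contribute colors $a-1$ and $a$ once each. Every color then occurs exactly twice, and its two indices must coincide. The coefficient is therefore exactly $\pi_k\mathbb E_0\langle\mathbf A,\mathbf W_k\rangle$.

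Markov's inequality states that $\sup|P'|\le(2D^2/\vartheta)\sup|P|$ on $[0,\vartheta]$ when $\deg P\le D$. Applying it in each variable gives
$$|\Delta_k|\le C(D^2/\vartheta)^k\sup_t|F_D(t)-F^*(t)|+1/d.$$
By (B.1),
$$r_0+\max_{1\le k\le K+1}\sup_t|F_D(t)-F^*(t)|\ge c(\vartheta/D^2)^{K+1}.\tag{B.2}$$

It remains to compare $F_D$ with $F$. Let $T_\tau f(z)=\mathbb Ef(\tau z+\sqrt{1-\tau^2}\,\mathbf G)$, where $\mathbf G$ is standard Gaussian. This operation multiplies Hermite components of degree $m$ by $\tau^m$. The corresponding noise changes covariance $\Sigma_{t^\circ}$ into $\Sigma_{\tau^2t^\circ}$. Thus, with $\mathbf J=T_\tau(\bar{\mathbf A}-\Pi\bar{\mathbf A})$ and $t=\tau^2t^\circ$,
$$|F(t)-F_D(t)|\le\mathbb E_{t^\circ}\|\mathbf J\|_{\rm F},\qquad\mathbb E_0\|\mathbf J\|_{\rm F}^2\le Cd^2\tau^{4D}.\tag{B.3}$$

### B.3 Completion of the Proof

Take $\sigma=d$ and $t^\circ\in[0,\vartheta_0]^k$, for a small constant $\vartheta_0$. Let $\Lambda$ be the likelihood ratio of the marginal law of $\mathbf Z$ at $t^\circ$ to its law at zero. Gaussian integration gives
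$$\mathbb E_0\Lambda^2=\mathbb E\det(\mathbf I-\mathbf H\mathbf H')^{-n/2},$$
where $\mathbf H,\mathbf H'$ are independent copies of $\mathbf H_{t^\circ}$. The corresponding matrices $\mathbf B,\mathbf B'$ have diagonal entries $O(1/d)$. Also ${\rm tr}(\mathbf H\mathbf H')\le{\rm tr}(\mathbf B\mathbf B')$ and $\|\mathbf B\mathbf B'\|_{\rm F}^2\le4\vartheta_0^2\,{\rm tr}(\mathbf B\mathbf B')$. Hence
$$-\log\det(\mathbf I-\mathbf H\mathbf H')\le{\rm tr}(\mathbf H\mathbf H')+\|\mathbf H\mathbf H'\|_{\rm F}^2\le2\vartheta_0^2\sum_{a,b}(w_a^Tw_b')^2+Cd^{-2}.$$
Given the colors, each $w_a^Tw_b'$ is a Rademacher sum with variance at most $1/d$. Hölder's inequality gives $\mathbb E_0\Lambda^2\le C$ when $\vartheta_0$ is small enough.

Take $\theta_0\le\vartheta_0^2$, $\vartheta=\theta/2$, and $\tau^2=\vartheta/\vartheta_0\le\sqrt\theta$. Choose $D=2(K+1)+\lceil6\log n/\log(1/\theta)\rceil$. Then (B.3) and Cauchy–Schwarz give
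$$\sup_t|F-F_D|\le Cd\,\theta^{D/2}\le Cn^{-2}\theta^{K+1}.$$
By polarization, $r_0\le\mathcal R(\mathbf A)$ and $|F-F^*|\le\mathcal R(\mathbf A)$. Since $D\le C\ell$, (B.2) yields $\mathcal R(\mathbf A)\ge c(\theta/\ell^2)^{K+1}$.

Finally, compare $\mathbf I$ with the matrix whose only nonzero correlation is $\Sigma_{12}=c'n^{-1/2}$. The latent samples have Kullback–Leibler divergence $O(c'^2)$. Le Cam's two-point bound gives $\mathcal R(\mathbf A)\ge cn^{-1/2}$. ∎

## C Proof of Theorem 4.3

The term $c\sqrt{s/n}$ follows from Assouad's lemma applied to $\Sigma_{1j}=\pm c'n^{-1/2}$, $2\le j\le s$. These matrices lie in $\mathcal U(\theta)$, and neighbors have divergence $O(c'^2)$.

For the other term, fix $0<\delta<1/14$ and use the prior of §B.2 with
$$\vartheta=\min\{\theta/2,n^{-7\delta}\},\qquad\sigma=\lceil\vartheta n^{1/2+4\delta}\rceil,\qquad\tau^2=n^{-\delta}.$$
Take $t$ with $t/\vartheta$ a fixed rational point of $[0,1]^k$, and put $t^\circ=t/\tau^2$. For large $n$,
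$$\sigma\le n^{1/2-2\delta},\qquad t_a^\circ/\sigma\le n^{-1/2-3\delta}.\tag{C.1}$$
Let $\mathbb P^\circ$ be the marginal law of $\mathbf Z$ at $t^\circ$. Call a quantity *negligible* if it is smaller than every inverse power of $n$.

**Lemma C.1.** *Assume the conjecture and fix $B>0$. A polynomial time test that accepts with $\mathbb P_0$-probability at most $n^{-B-5}$ accepts with $\mathbb P^\circ$-probability at most $n^{-B}$, for large $n$.*

*Proof.* Suppose that a test violates this along a subsequence. We use it to detect cliques.

*Step 1: a rejection kernel.* Let $b\in\{\pm1\}$ have mean $0$ or $\beta$, where $\beta\ge1/n$ is known. Suppose that $|dQ_1/dQ_0-1|\le\beta$ outside a set negligible under both laws $Q_0,Q_1$. Let $h$ be $(dQ_1/dQ_0-1)/\beta$ clipped to $[-1,1]$. Draw $x\sim Q_0$ and keep it with probability $(1+bh(x))/2$, making at most $n$ attempts. Since $\int h\,dQ_0$ is negligible, the output has law $Q_0$ or $Q_1$, respectively, up to negligible total variation.

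Take a graph on $N=n+d$ vertices, with clique size $\lceil N^{1/2-\delta}\rceil$ under the alternative. Apply the kernel to the $n\times d$ off-diagonal block of its signed adjacency matrix, with $\beta=1$, $Q_0=N(0,1)$, $Q_1=N(\lambda,1)$ and $\lambda=1/\log n$. Up to negligible error, the result $\mathbf M^\circ$ is standard Gaussian under the null. Under the alternative it has an added mean $\lambda\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}^T$. With probability tending to one, both sets have at least $m=\lceil n^{1/2-2\delta}\rceil$ elements. Fix such sets.

*Step 2: producing the chain.* We describe a map whose input $\mathbf M$ has standard Gaussian noise and mean either zero or $\lambda^2\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}^T$.

Order the rows randomly, keep a prefix of uniformly random length, and replace the other rows by fresh noise. Do the same for the columns, and then permute the columns randomly. With probability at least $1/\{(n+1)(d+1)\}$, exactly $m$ planted rows and $\sigma$ planted columns survive. On this event the surviving column set $J$ is uniform.

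Mix the matrix orthogonally with $k$ fresh Gaussian matrices. This gives $k+1$ copies with independent standard noise and planted amplitude $\lambda'=\lambda^2/\sqrt{k+1}$. Draw the colors and signs of §B.2.

For $a\le k$, multiply copy $a$ on the left by an independent Haar orthogonal matrix. Draw $\zeta_a$ with the law of the length of an $N(0,\mathbf I_n)$ vector. Multiply column $j$ by
$$\epsilon_j1\{\chi_j\in\{a-1,a\}\}\frac{\zeta_a\sqrt{t_a^\circ/\sigma}}{\lambda'\sqrt m}.$$
The signal becomes $\sqrt{t_a^\circ}\,g_aw_a^T$, with independent $g_a\sim N(0,\mathbf I_n)$. By (C.1), the squared multipliers are $O(n^{-\delta}\log^4n)$ except with negligible probability. Sum these $k$ matrices, and add fresh noise to bring every noise variance to $1/2$.

The last copy corrects the diagonal. The signs of its column sums are independent given the planted sets. Their mean is zero outside $J$, and on $J$ it is
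$$\beta=2\Phi(\lambda'm/\sqrt n)-1\ge cn^{-2\delta}/\log^2n.$$
Put $\rho_j=\sigma^{-1}\sum_at_a^\circ1\{\chi_j\in\{a-1,a\}\}$. Apply Step 1 to the $j$th sign, with $Q_0=N(0,\mathbf I_n/2)$ and $Q_1=N(0,(1/2-\rho_j)\mathbf I_n)$. This is allowed because, outside a negligible set,
$$\log(dQ_1/dQ_0)(x)=2\rho_j(n/2-\|x\|_2^2)+O(n\rho_j^2)=O(n^{-3\delta}\log n)=o(\beta).$$
Add the resulting vector to column $j$ of the sum.

Up to negligible error, the output has law $\mathbb P_0$ under the null. On the survival event, given $J$, the colors and the signs, its rows are independent Gaussians with covariance $\mathbf I-{\rm Diag}(\mathbf B_{t^\circ})+\mathbf B_{t^\circ}$. Its law is then $\mathbb P^\circ$.

*Step 3: amplification.* Let $f(\mathbf M)\in[0,1]$ be the probability that the test accepts the output of Step 2. Under the null, $\mathbb Ef\le2n^{-B-5}$. For each fixed pair $\mathcal A,\mathcal B$ as above, $q=\mathbb Ef\ge n^{-B-3}$ along the subsequence.

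The matrix $\lambda\mathbf M^\circ+\sqrt{1-\lambda^2}\,\mathbf G$ is a valid input to Step 2. Its acceptance probability given $\mathbf M^\circ$ is $T_\lambda f(\mathbf M^\circ)$. Gaussian hypercontractivity, $\|T_\lambda h\|_{L^2}\le\|h\|_{L^{1+\lambda^2}}$ (Nelson, 1973), applied to the translate of $f$, gives
$$\mathbb E\{T_\lambda f(\mathbf M^\circ)\}^2\le q^{2/(1+\lambda^2)}=(1+o(1))q^2.$$
Hence $T_\lambda f(\mathbf M^\circ)\ge q/2$ with probability tending to one. Run $\lceil n^{B+4}\rceil$ independent trials from the same $\mathbf M^\circ$, and report a clique if any accepts. Both errors tend to zero along the subsequence, a contradiction. ∎

*Proof of the theorem.* Take $B=K+1$ and a constant $D\ge K+1$ with $2\delta D\ge3B+10$. Put $\mathbf V=T_\tau\Pi\bar{\mathbf A}$, so that $\mathbf J=T_\tau\bar{\mathbf A}-\mathbf V$.

Both matrices can be evaluated in polynomial time, to any inverse polynomial accuracy and with negligible failure probability, when the input entries are at most $n$ in absolute value. Indeed, $T_\tau\bar{\mathbf A}$ is an average of bounded outputs of the estimator. The polynomial $\mathbf V$ has polynomially many Hermite coefficients, each an expectation with polynomial variance that can be simulated. Medians of sample means suffice. Larger inputs have negligible probability under both laws.

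By (B.3), $\mathbb P_0(\|\mathbf J\|_{\rm F}>n^{-B})\le Cn^{-B-8}$. Apply Lemma C.1, with $B+2$ in place of $B$, to the test that thresholds the computed norm at $2n^{-B}$. It gives
$$\mathbb P^\circ(\|\mathbf J\|_{\rm F}>3n^{-B})\le2n^{-B-2}.$$
By hypercontractivity, every fixed $L^p$ norm of $\|\mathbf V\|_{\rm F}$ under $\mathbb P_0$ is $O(d)$. So $\mathbb P_0(\|\mathbf V\|_{\rm F}>n^2)$ is negligible. By Lemma C.1, so is $\mathbb P^\circ(\|\mathbf V\|_{\rm F}>3n^2)$.

Off this last event, $\|\mathbf J\|_{\rm F}\le4n^2$. The event itself contributes negligibly to the mean, because $\mathbb E_{t^\circ}\|\mathbf J\|_{\rm F}^2\le n^{O(D)}$. Thus (B.3) gives $|F(t)-F_D(t)|\le12n^{-B}$.

Splitting $v_0$ and $v_k$ into pieces with at most $\lfloor s/2\rfloor$ nonzero entries gives
$$|F(t)-F^*(t)|\le C\max\{1,\sigma/s\}\,\mathcal R_s(\mathbf A).$$
Apply both bounds on the finite grid $\vartheta\{0,1/D,\dots,1\}^k$. By interpolation, the supremum of the polynomial $F_D-F^*$ on the cube is at most $C_D$ times its maximum on the grid. Since $r_0\le\mathcal R_s(\mathbf A)$ and $n^{-B}=o(\vartheta^{K+1})$, (B.2) implies
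$$\mathcal R_s(\mathbf A)\ge c_\delta\,\vartheta^{K+1}\min\{1,s/\sigma\}\ge c_\delta'\,n^{-7(K+1)\delta}\,\theta^K\min\{\theta,s/\sqrt n\}.$$
As $\delta$ is arbitrarily small, the theorem follows. ∎

## D Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The minimum is attained by compactness. It exceeds $\min\mathcal I$ because $p\,d\mu$ is never a point mass. Monotonicity is immediate. Polynomial approximation of positive continuous densities concentrated near $\min\mathcal I$ gives the limit.

A linear polynomial nonnegative on $\mathcal I$ is a nonnegative combination of $x-\min\mathcal I$ and $(1+\sqrt\gamma)^2-x$. After normalization, the first has mean above one and the second has mean $2/(2+\sqrt\gamma)$.

Let $x_1<x_2$ be the zeros of $q_2$. Then $x_2\in\mathcal I$. Two-point Gaussian quadrature is exact through degree three, so for quadratic $p$ the integral $\int(x-x_1)p\,d\mu$ is a positive multiple of $p(x_2)\ge0$. Equality holds for $p=(x-x_2)^2$. Hence $m_2=x_1$. ∎

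*Proof of Lemma 3.2.* The vectors $(\int hq_k\,d\mu)_{k\le K}$, for continuous $h>0$ on $\mathcal I$, form an open convex cone. It contains the vector of $h_0=(x-x_*)/\eta$. Otherwise, separation would give a nonzero $p\ge0$ on $\mathcal I$, of degree at most $K$, with $\int h_0p\,d\mu\le0$. This contradicts $m_K>x_*$.

Since $\kappa+h_0=1+q_1/\eta$, there is therefore a continuous $f>\kappa$ on $\mathcal I$ with $\int fq_k\,d\mu=\gamma^ke_k$ for $k\le K$.

For small $t$, (3.1) gives, uniformly on $\mathcal I$,
$$\sum_kt^kq_k(x)=\frac{1+\gamma t}{(1+t)(1+\gamma t)-tx}.$$
Substituting $t=-\omega/(1+\omega)$ yields $\{1+u(\omega)x\}^{-1}=\sum_kc_k(\omega)q_k(x)$. These functions span a dense subspace of $C(\mathcal I)$, since their expansions at $u=0$ produce every monomial.

Fix $\omega_1,\dots,\omega_{K+1}$, and approximate $f$ uniformly by a finite combination. Restore the $K+1$ moment equations by adjusting the first $K+1$ coefficients. The adjustment solves a fixed nonsingular system, so it tends to zero with the approximation error. The strict lower bound is preserved. ∎

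## E Proofs of the Technical Lemmas

### E.1 Proof of Lemma A.1

We use two published results.

- If a centered Gaussian vector $V$ has unit variances and covariance at most $2\mathbf I$, then $\mathbb E\prod_jf_j(V_j)\le\prod_j\{\mathbb Ef_j(V_j)^2\}^{1/2}$ for nonnegative $f_j$ (Chen et al., 2015).
- If an $n\times d$ matrix has i.i.d. symmetric subgaussian entries of variance one and $d/n\to\gamma$, its $\min\{n,d\}$ singular values are within $\epsilon\sqrt n$ of $[\,|\sqrt n-\sqrt d|,\sqrt n+\sqrt d\,]$ with probability at least $1-Ce^{-c_\epsilon n}$ (Feldheim and Sodin, 2010).

(i) Integrate out the channel noise and apply the first result. Jensen's inequality gives $\mathbb Ee^{2a_jy_j}\le e^{2a_j^2/\eta}$, which proves the claim.

(ii) Write the latent row as $G/\sqrt2+V$, with independent $G\sim N(0,\mathbf I)$ and $V\sim N(0,\Sigma-\mathbf I/2)$. Put $\boldsymbol m=\mathbb E(\boldsymbol y\mid V)$ and $\boldsymbol e=\boldsymbol y-\boldsymbol m$. By Assumption 2 and Gaussian smoothing, each $m_j$ is a Lipschitz function of $V_j$. The Gaussian Poincaré inequality gives
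$${\rm Var}(\boldsymbol m^T\mathbf M\boldsymbol m)\le C\,\mathbb E\|\mathbf M\boldsymbol m\|_2^2\le C\|\mathbf M\|_{\rm F}^2.$$
Given $V$, the $e_j$ are independent and centered. Part (i), Jensen and Cauchy–Schwarz therefore give
$$\mathbb E(\boldsymbol m^T\mathbf M\boldsymbol e)^2=\sum_j\mathbb E(\mathbf M\boldsymbol m)_j^2e_j^2\le C\|\mathbf M\|_{\rm F}^2,\qquad\mathbb E\,{\rm Var}(\boldsymbol e^T\mathbf M\boldsymbol e\mid V)\le C\|\mathbf M\|_{\rm F}^2.$$
Finally, $\mathbb E(\boldsymbol e^T\mathbf M\boldsymbol e\mid V)=\sum_jM_{jj}b(V_j)$ for a fixed square integrable function $b$. Entrywise powers of the correlation matrix of $V$ have norm at most two. Mehler's formula bounds the variance of this sum by $C\sum_jM_{jj}^2$.

(iii) Write the latent row as $\sqrt{1-\theta}\,G+V$, with $V\sim N(0,\theta\mathbf I+\Sigma-\mathbf I)$. Let $\mathbf Y^\circ$ be the score matrix obtained from the rows $G$ with the same channel noise. The second cited result applies to it.

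Each entry of $\mathbf Y-\mathbf Y^\circ$ is centered, and its law depends on $\Sigma$ only through $\theta$. As $\theta\to0$, it tends to zero in $L^2$ by continuity of Gaussian smoothing. Assumption 2 gives uniform integrability of its squared exponential at any fixed scale. Hence its subgaussian norm tends to zero.

The first cited result, applied to $V/\sqrt\theta$, shows that the subgaussian norm of each row also tends to zero. A net argument gives $\|\mathbf Y-\mathbf Y^\circ\|_2\le\epsilon\sqrt n$ with probability at least $1-e^{-n}$ for small $\theta$. Perturbation of singular values completes the proof. ∎

### E.2 Proof of Lemma A.2

Let $\mathbf R^{(r)}$ omit row $r$, and put $b_r=(1+u\boldsymbol y_r^T\mathbf R^{(r)}\boldsymbol y_r/n)^{-1}\in(0,1]$. The Sherman–Morrison formula gives
$$\mathbf R^{(r)}-\mathbf R=\frac unb_r\mathbf R^{(r)}\boldsymbol y_r\boldsymbol y_r^T\mathbf R^{(r)},\qquad\mathbf I=\mathbf R+\frac un\sum_rb_r\boldsymbol y_r\boldsymbol y_r^T\mathbf R^{(r)}.\tag{E.1}$$
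By the first identity and Lemma A.1(i), the row martingale of $v^T\mathbf Rv$ has conditionally subexponential increments of scale $C/n$. Bernstein's inequality gives the tail bound, since only $t\le1$ matters. Summing over an eigenbasis gives ${\rm Var}\{n^{-1}{\rm tr}(\mathbf M\mathbf R)\}\le C/n$ for symmetric $\mathbf M$ of bounded norm. The same holds for $\mathbf R^{(1)}$. In particular, ${\rm Var}(\widehat\omega)\le C/n$.

Together with Lemma A.1(ii), this gives ${\rm Var}(b_1)\le C/n$. Taking traces in (E.1) shows that $\widehat\omega=un^{-1}\sum_rb_r$, so $\bar\omega=u\,\mathbb Eb_1$. For unit $v,v'$,
$$v^T\big(\mathbf I-\mathbb E\mathbf R-\bar\omega\Gamma\,\mathbb E\mathbf R^{(1)}\big)v'=u\,\mathbb E\big[(b_1-\mathbb Eb_1)(v^T\boldsymbol y_1)(\boldsymbol y_1^T\mathbf R^{(1)}v')\big]=O(n^{-1/2}).$$
Also $\|\mathbb E\mathbf R^{(1)}-\mathbb E\mathbf R\|_2\le C/n$. This proves the approximation of $\mathbb E\mathbf R$.

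Taking its trace and using $\|\Gamma-\mathbf I\|_2\le\theta$ gives
$$\bar\omega-u\{1-\gamma\bar\omega/(1+\bar\omega)\}=O(\theta+n^{-1/2}).$$
As a function of $\bar\omega\ge0$, the left side has derivative at least one and vanishes at $\omega$. ∎

### E.3 Proof of Lemma B.1

View the entries of $\mathbf X$ as edges of the complete bipartite graph on rows and columns. A *pattern* is a fixed simple bipartite graph without isolated vertices, with two marked vertices, possibly equal. Each edge carries a centered function of the corresponding observation, with all moments finite. The matrix of a pattern sums the products of these functions over injective embeddings, indexed by the images of the marks.

Under $\mathbb E_0$, two embeddings are uncorrelated unless their edge sets agree. A pattern with $b$ vertices thus satisfies
$$\mathbb E_0\|\text{its matrix}\|_{\rm F}^2\le Cn^b.\tag{E.2}$$

Let $\mathbf P_l$ be the matrix of self-avoiding paths of length $l$ with edge weights $Y_{rj}$, and let $\mathbf P_0=\mathbf I$. In $\mathbb E_0(\mathbf W_k\mid\mathbf X)$, the terms with distinct rows give $\eta^k$ times the column block of $\mathbf P_{2k}$. All other terms form patterns with at most $2k$ vertices. By (E.2), they belong to the permitted error.

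Extend a path of length $l\ge1$ by one step. A new endpoint gives $\mathbf P_{l+1}$. Returning along the last edge gives the weight $Y_{rj}^2=1+(Y_{rj}^2-1)$. Returning to an earlier vertex closes a cycle. Therefore
$$\mathbf P_l\mathbf P_1=\mathbf P_{l+1}+\mathbf P_{l-1}\mathbf D+\mathbf F_l,$$
where $\mathbf D$ is diagonal, equal to $n$ on columns and $d$ on rows. The remainder $\mathbf F_l$ consists of patterns with $l+1$ vertices and a bounded multiple of $\mathbf P_{l-1}$. Hence $\mathbb E_0\|\mathbf F_l\|_{\rm F}^2\le Cn^{l+1}$.

Let $\mathbf L_l$ be the block of $n^{-l/2}\mathbf P_l$ for paths that start at a column, and put $\mathbf L_{-1}=0$. Up to errors with bounded mean squared Frobenius norm,
$$\mathbf L_{2k+1}=\mathbf L_{2k}\mathbf Y^T/\sqrt n-\gamma_n\mathbf L_{2k-1},\qquad\mathbf L_{2k+2}=\mathbf L_{2k+1}\mathbf Y/\sqrt n-\mathbf L_{2k}.$$
Multiplication by $\mathbf Y/\sqrt n$ or its transpose preserves this error bound. Indeed, its norm is bounded except with exponentially small probability, and all fourth moments involved are polynomial in $n$.

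Eliminating the odd terms gives the recurrence (3.1) with $\gamma_n$, including its initial values. Thus $\mathbb E_0\|\mathbf L_{2k}-q_k^{(n)}(\widehat{\mathbf C})\|_{\rm F}^2\le C$. ∎
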